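# The Loss of Convexity Forced by Skew-Symmetry in Variational-like Inequalities

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much convexity is lost when the kernel of a variational-like inequality must be skew-symmetric and have a prescribed derivative $J$ on the diagonal. Let $Q\subset P$ be proper cones in a finite-dimensional space. We prove that every continuous $P$-monotone $J$ on an infinite-dimensional Hilbert space has a skew kernel that is convex for all multipliers in $Q$ if and only if the identity is a sum of operators $p\otimes k$ with $p\in P$, $k\in Q^*$. For concentric second-order cones in $\mathbb R^{m+1}$, this happens exactly when the ratio of their radii is at least $m$. We also show that, for continuous fields on $\mathbb R^n$, $n\ge2$, with $\|(J(v)-J(u))(v-u)\|\le\|v-u\|^2$, the best semiconvexity constant that can be guaranteed for all unit multipliers at once has order $n^{1/4}$.

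*Key Words:* variational-like inequality; auxiliary problem; skew-symmetric kernel; cone-monotone field; Krauss representation; semiconvexity.

## 1. INTRODUCTION

A variational-like inequality replaces the displacement $v-u$ of a variational inequality by a vector $\eta(v,u)$; see [11, 12]. Huang and Deng [7] proved that the associated auxiliary problem is solvable under two structural hypotheses: $\eta$ is skew-symmetric, and $\langle q,\eta(\cdot,u)\rangle$ is convex for every value $q$ of the operator. Their example has the separated form $g(v)-g(u)$.

For such a kernel, both the inequality and its auxiliary problem depend only on the derivative $J(u)$ of $\eta(\cdot,u)$ at $u$, when this derivative exists. It is therefore natural to ask which fields $J$ occur. Either hypothesis alone is no restriction, since

$$\tfrac12\bigl(J(u)+J(v)\bigr)(v-u)\qquad\text{and}\qquad J(u)(v-u)\tag{1.1}$$

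are skew-symmetric and affine in $v$, respectively. Together, the two hypotheses force $J(\cdot)^*q$ to be monotone. *If $J$ is monotone for a cone of multipliers, how much convexity can a single skew kernel retain?*

For one multiplier nothing is lost. This is Krauss's representation of monotone operators by skew-symmetric saddle functions [8]. It has been related to Fitzpatrick's representation [4] in [2] and extended to jointly cyclically monotone fields in [5]. These works construct real-valued functions. Here the functions belonging to different multipliers must depend linearly on the multiplier, and we know of no published treatment of this requirement.

We give two answers. Section 3 concerns continuous fields on an infinite-dimensional Hilbert space with finite-dimensional multipliers. We characterize all pairs of proper cones $Q\subset P$ for which monotonicity on $P$ guarantees convexity on $Q$, and we compute the exact thresholds for second-order and semidefinite cones. Section 4 concerns fields of bounded strain on $\mathbb R^n$. We construct kernels with semiconvexity constant $O(n^{1/4})$, and convex kernels for fields pinched to within $cn^{-1/4}$ on a generating cone. Both orders are optimal.

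Several tools are borrowed. The linearization by invariant means follows Lindenstrauss [9], and the field $B$ in Section 3 is a continuous version of the flex of a bipartite framework on a quadric [3]. Section 4 uses Whitney's dyadic gluing [15] and a Zygmund estimate of the kind found in [13]. The example there is in the spirit of Wells's obstruction to vector-valued smooth extension [14]. The exponent $1/4$ also occurs in a lower bound for a different problem, that of Lipschitz extension [10].

## 2. PRELIMINARIES

Let $H,X,Y$ be real Hilbert spaces. For a closed convex cone $P\subset Y$, put $P^*=\{y:\langle p,y\rangle\ge0,\ \forall p\in P\}$, and write $y\le_P y'$ if $y'-y\in P$. A closed convex cone in a finite-dimensional space is *proper* if it is pointed and has nonempty interior. We use the notation

$$(p\otimes k)y=\langle p,y\rangle k,\qquad \Delta_h^2f(x)=f(x+h)+f(x-h)-2f(x).$$

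The problem of [7] asks for $u\in H$, $w\in T(u)$, $y\in A(u)$ with

$$\langle N(w,y),\eta(v,u)\rangle+b(u,v)-b(u,u)\ge0,\qquad\forall v\in H,\tag{2.1}$$

where $T,A$ are set-valued, $N,\eta\colon H\times H\to H$, and $b(u,\cdot)$ is convex. For given $u,w,y$ and $\rho>0$, its auxiliary problem asks for $z\in H$ with

$$\langle z-u,v-z\rangle+\rho\langle N(w,y),\eta(v,z)\rangle+\rho b(u,v)-\rho b(u,z)\ge0,\qquad\forall v\in H.\tag{2.2}$$

**DEFINITION 2.1.** A *field* is a norm-continuous mapping $J\colon X\to\mathcal L(X,Y)$. Put

$$G_J(v,u)=(J(v)-J(u))(v-u).$$

The field $J$ is said to

(i) be *$P$-monotone* if $G_J(v,u)\in P^*$ for all $u,v$;

(ii) have *strain at most $a$* if $\|G_J(v,u)\|\le a\|v-u\|^2$ for all $u,v$;

(iii) be *$\lambda$-pinched on $P$* if there is $e\in P^*$ such that, for all $u,v$ and all $p\in P$,

$$(1-\lambda)\langle p,e\rangle\|v-u\|^2\le\langle p,G_J(v,u)\rangle\le(1+\lambda)\langle p,e\rangle\|v-u\|^2.$$

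A smooth field on an open convex set is $P$-monotone if and only if $(\partial_\xi J)\xi\in P^*$ everywhere for all $\xi$.

**DEFINITION 2.2.** A *kernel* of $J$ is a mapping $\eta\colon X\times X\to Y$ such that

$$\eta(v,u)=-\eta(u,v),\qquad \eta(u+h,u)=J(u)h+o(\|h\|)\quad(h\to0)$$

for all $u,v$. It is

(i) *$Q$-convex* if $\langle q,\eta(\cdot,u)\rangle$ is convex for all $u$ and all $q\in Q$;

(ii) *$a$-semiconvex* if $\langle q,\eta(\cdot,u)\rangle+\frac a2\|\cdot\|^2$ is convex for all $u$ and all $\|q\|\le1$.

The convex functions in (i) are continuous at $u$, hence everywhere. Thus, for $X=Y=H$ and $Q$ the closed convex cone generated by the range of $N$, a kernel satisfies [7, Assumption 2.1(2), (3)] exactly when it is $Q$-convex.

*Remark 2.1.* For a $Q$-convex kernel, the tangent inequality and skew-symmetry give

$$J(u)(v-u)\le_{Q^*}\eta(v,u)\le_{Q^*}J(v)(v-u).\tag{2.3}$$

In particular, $J$ is $Q$-monotone. Moreover, for $q\in Q$, $z\in X$, and convex $\varphi\colon X\to\mathbb R$, the inequality

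$$\langle q,\eta(v,z)\rangle+\varphi(v)-\varphi(z)\ge0,\qquad\forall v,$$

is equivalent to the same inequality with $J(z)(v-z)$ in place of $\eta(v,z)$. One direction follows from (2.3). For the other, test at $z+t(v-z)$, divide by $t$, and let $t\downarrow0$. Hence (2.1) and (2.2) depend on $\eta$ only through $J$.

*Remark 2.2.* If $Q=Y$, then a $Q$-convex kernel is affine in each variable. If also $\|\eta(v,u)\|\le\delta\|v-u\|$, as in [7], then $J$ is affine and bounded, hence constant. Nonlinear kernels of this kind therefore require either a smaller cone or a relaxation of convexity.

Our first lemma is a special case of Krauss's theorem [8]. We include the standard proof by convexification; compare [5].

**LEMMA 2.1.** *Let $F\colon X\to X$ be continuous and monotone. There is a skew-symmetric $f\colon X\times X\to\mathbb R$, convex in its first variable, with $f(u+h,u)=\langle F(u),h\rangle+o(\|h\|)$.*

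*Proof.* Let $g(v,u)$ be the infimum of $\sum t_i\langle F(v_i),v_i-u\rangle$ over all finite convex combinations $v=\sum t_iv_i$. Then $g$ is convex in $v$ and concave in $u$, and monotonicity gives

$$\langle F(u),v-u\rangle\le g(v,u)\le\langle F(v),v-u\rangle.$$

The function $f(v,u)=\frac12(g(v,u)-g(u,v))$ has the same properties. The expansion follows from these bounds and the continuity of $F$. ∎

**LEMMA 2.2.** *Let $P$ be a proper cone and $C\subset\mathbb R^n$ a convex body. Let $J$ be continuous and $P$-monotone on $C$ and smooth in its interior. Then $J$ is a uniform limit on $C$ of bounded smooth $P$-monotone fields defined on $\mathbb R^n$.*

*Proof.* Assume that $0\in\operatorname{int}C$. For $0<\theta<1$, the field $J_\theta(x)=J(\theta x)$ is smooth and $P$-monotone on $U=\theta^{-1}\operatorname{int}C\supset C$. It tends to $J$ uniformly on $C$ as $\theta\uparrow1$.

Choose a smooth $\chi\ge0$, compactly supported in $U$ and equal to $1$ near $C$. Choose a smooth $\psi$ that vanishes on $(-\infty,0]$, has bounded derivative, and satisfies $\psi''>0$ on $(0,\infty)$. With $h_C$ the support function of $C$, put

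$$\varphi(x)=\int_{S^{n-1}}\psi\bigl(\langle x,\nu\rangle-h_C(\nu)\bigr)\,d\nu.$$

This convex function vanishes on $C$, has bounded gradient, and has positive definite Hessian outside $C$. For $e\in\operatorname{int}P^*$, define

$$\widetilde J(x)h=\chi(x)J_\theta(x)h+M\langle\nabla\varphi(x),h\rangle e.$$

Then $\widetilde J=J_\theta$ on $C$, and

$$(\partial_\xi\widetilde J)\xi=\chi\,(\partial_\xi J_\theta)\xi+(\partial_\xi\chi)J_\theta\xi+M(\partial_\xi^2\varphi)e.$$

The middle term is supported in a compact set disjoint from $C$. Hence the sum lies in $P^*$ for large $M$. ∎

We also use the fact that every abelian group has a translation-invariant mean $\mathfrak m$ on its bounded real functions. Applied coordinatewise to a bounded function with values in a closed convex subset of a finite-dimensional space, it gives a point of that subset.

## 3. EXISTENCE CRITERION FOR CONVEX KERNELS

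In this section, we characterize the pairs of cones for which a convex kernel always exists, and we evaluate the criterion for two standard families.

**THEOREM 3.1.** *Let $X$ be infinite-dimensional, let $Y$ be finite-dimensional, and let $Q\subset P$ be proper cones in $Y$. The following are equivalent:*

(a) *every $P$-monotone field on $X$ has a $Q$-convex kernel;*

(b) *for every $n$, every bounded smooth $P$-monotone field on $\mathbb R^n$ has a $Q$-convex kernel;*

(c) *there are finitely many $p_i\in P$ and $k_i\in Q^*$ such that*

$$\operatorname{Id}_Y=\sum_i p_i\otimes k_i.\tag{3.1}$$

*Proof.* Assume (c), and let $J$ be $P$-monotone. Lemma 2.1, applied to $J(\cdot)^*p_i$, gives functions $f_i$. Then $\eta=\sum f_ik_i$ is skew-symmetric and $Q$-convex, and its diagonal derivative is $J$ by (3.1). This proves (a).

To obtain (b) from (a), identify $\mathbb R^n$ with a subspace of $X$, with orthogonal projection $\pi$. Apply (a) to $u\mapsto J(\pi u)\pi$ and restrict the kernel.

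Now assume (b). Put $K=P^*$ and $L=Q^*$, so that $K\subset L$, and fix $e\in\operatorname{int}K$.

*Step 1: a sandwich property.* Let $I=[-1,1]^d$. Let $\ell_1,\dots,\ell_r\colon\mathbb R^d\to Y$ be affine, and let $\beta\colon\mathbb R^d\to Y$ be smooth, with $\beta-\ell_i\in\operatorname{int}K$ on $I$ for all $i$. We claim that for each $\varepsilon>0$ there is $f\colon I\to Y$, convex for the order $\le_L$, such that

$$\ell_i-\varepsilon e\le_L f\le_L\beta+\varepsilon e\quad\text{on }I,\qquad i=1,\dots,r.\tag{3.2}$$

Choose a smooth family of convex combinations of the $\ell_i$,

$$\ell^\omega(z)=\alpha(\omega)+\Lambda(\omega)z,\qquad\omega\in[-1,1],$$

which is even in $\omega$ and passes through every $\ell_i$. In $\mathbb R^d\times\mathbb R\times\mathbb R$, put $v_z=(z,0,1)$ and $u_\omega=(0,\omega,0)$. The convex hull of these points is the convex body

$$C=\{(sz,(1-s)\omega,s):z\in I,\ |\omega|\le1,\ 0\le s\le1\}.$$

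At the point of $C$ with parameters $z,\omega,s$, define, for $\xi=(h,k,\tau)$,

$$\begin{aligned}
J_0\xi&=s\tau\beta(z)+(1-s)\bigl(\tau\alpha(\omega)+\Lambda(\omega)h\bigr),\\
B\xi&=s\bigl(\langle z,h\rangle-\tau\|z\|^2\bigr)+(1-s)\bigl(\omega k+\tau\omega^2\bigr).
\end{aligned}$$

The terms involving $z$ carry the factor $s$, and those involving $\omega$ carry the factor $1-s$. Thus both fields are well defined and continuous on $C$. They are smooth in its interior.

Put $\bar h=h-\tau z$ and $\bar k=k+\tau\omega$. Along the direction $\xi$ we have $\dot s=\tau$, $s\dot z=\bar h$, and $(1-s)\dot\omega=\bar k$. Consequently,

$$\begin{aligned}
(\partial_\xi J_0)\xi&=\tau^2\bigl(\beta(z)-\ell^\omega(z)\bigr)+\tau\bigl(D\beta(z)-\Lambda(\omega)\bigr)\bar h+\bar k\bigl(\tau\alpha'(\omega)+\Lambda'(\omega)h\bigr),\\
(\partial_\xi B)\xi&=\|\bar h\|^2+\bar k^2.
\end{aligned}$$

These expressions do not involve $s$, and they are continuous on the compact set of triples $(z,\omega,\xi)$ with $\|\xi\|=1$. Where the second vanishes, $\tau\ne0$ and the first lies in $\operatorname{int}K$. By compactness, the field

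$$J\xi=J_0\xi+M(B\xi)e$$

is $P$-monotone on $C$ for large $M$. Since $v_z-u_\omega=(z,-\omega,1)$, we have, independently of $M$,

$$J(u_\omega)(v_z-u_\omega)=\ell^\omega(z),\qquad J(v_z)(v_z-u_\omega)=\beta(z).$$

Approximate $J$ by Lemma 2.2 and apply (b) to the approximating field. For a sufficiently close approximation, (2.3) shows that the resulting kernel satisfies

$$\ell^\omega(z)-\varepsilon e\le_L\eta(v_z,u_\omega)\le_L\beta(z)+\varepsilon e.$$

Set $f(z)=\eta(v_z,u_0)$. This mapping is convex for $\le_L$ and satisfies the upper bound in (3.2). The kernel is concave in its second variable, $u_0=\frac12(u_\omega+u_{-\omega})$, and $\ell^\omega=\ell^{-\omega}$. This gives the lower bound.

*Step 2: extension of order-preserving mappings.* Let $S$ be a finite partially ordered set and $\emptyset\ne S_0\subset S$. Let $\varphi\colon S_0\to(Y,\le_K)$ preserve order. We claim that for each $\varepsilon>0$ there is an order-preserving $\psi\colon S\to(Y,\le_L)$ with

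$$\varphi-\varepsilon e\le_L\psi\le_L\varphi+2\varepsilon e\quad\text{on }S_0.\tag{3.3}$$

Take $I=[-1,1]^S$. For $x\in S$, let $Z_x$ consist of the vectors whose coordinates equal $\pm1$ on $\{t\in S:t\le x\}$ and vanish elsewhere. These sets are pairwise disjoint. Put $Z=\bigcup_{x\in S_0}Z_x$. For $c\in Z_x$ with $x\in S_0$, define

$$y_c=\varphi(x),\qquad \ell_c(z)=y_c-M\bigl(\|c\|^2-\langle c,z\rangle\bigr)e.$$

If $c'\in Z_{x'}$, then $\|c\|^2-\langle c,c'\rangle$ is a nonnegative integer, and it can vanish only when $x\le x'$. Hence, for large $M$,

$$\ell_c(c')\le_K y_{c'},\qquad\forall c,c'\in Z.$$

It follows that, near $c'\in Z$, the constant $y_{c'}+\varepsilon e$ exceeds every $\ell_c$ by an element of $\operatorname{int}K$. A large multiple of $e$ does so on all of $I$. A partition of unity therefore gives a smooth $\beta$ as in Step 1 with $\beta(c)=y_c+\varepsilon e$ on $Z$. Since $\ell_c(c)=y_c$, the mapping $f$ of Step 1 satisfies

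$$y_c-\varepsilon e\le_L f(c)\le_L y_c+2\varepsilon e,\qquad c\in Z.$$

Let $\psi(x)$ be the average of $f$ over $Z_x$. Then (3.3) holds. If $x\le x'$, a uniform random point of $Z_{x'}$ is obtained from one of $Z_x$ by adding independent signs in new coordinates. Jensen's inequality gives $\psi(x)\le_L\psi(x')$.

*Step 3: linearization.* Let $\Omega=\{p\in P:\langle p,e\rangle=1\}$, and let $V$ be the space of continuous real functions on this compact set, with the pointwise order and the supremum norm. Define $\iota\colon Y\to V$ by $(\iota y)(p)=\langle p,y\rangle$. Then $\iota$ is injective, $\iota e=\mathbf 1$, and $\iota y\ge0$ if and only if $y\in K$. The order interval $E=\{y:-e\le_Ly\le_Le\}$ is compact because $L$ is proper.

Apply Step 2 to the nonempty finite sets $S\subset V$ that contain $\pm\|g\|\mathbf 1$ whenever they contain $g$, taking $S_0=S\cap\iota Y$ and $\varphi=\iota^{-1}$. Extend each $\psi$ by zero outside $S$. For $\varepsilon\le\frac12$, we have $\psi(g)\in(\|g\|+1)E$. By Tychonoff's theorem, these mappings have a pointwise cluster point as $S$ increases and $\varepsilon\downarrow0$. It is an order-preserving mapping

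$$R\colon V\to(Y,\le_L),\qquad R\iota=\operatorname{Id}_Y.$$

Since $\iota(y-\|g\|e)\le g+\iota y\le\iota(y+\|g\|e)$, we have $R(g+\iota y)-y\in\|g\|E$. Using an invariant mean on $Y$, put

$$R_1(g)=\mathfrak m_y\bigl[R(g+\iota y)-y\bigr].$$

Then $R_1$ preserves order and $R_1(g+\iota y)=R_1(g)+y$. These two properties imply $R_1(g+g')-R_1(g')\in\|g\|E$. Using an invariant mean on $V$, put

$$R_2(g)=\mathfrak m_{g'}\bigl[R_1(g+g')-R_1(g')\bigr].$$

By invariance, $R_2$ is additive. As $R_2(g)\in\|g\|E$, it is a bounded linear operator. It maps nonnegative functions into $L$, and $R_2\iota=\operatorname{Id}_Y$.

Let $(\theta_i)$ be a finite partition of unity on $\Omega$ subordinate to balls of radius $\delta$ with centers $p_i\in\Omega$. Then $\|\iota y-\sum\langle p_i,y\rangle\theta_i\|\le\delta\|y\|$, so

$$\Bigl\|\operatorname{Id}_Y-\sum_i p_i\otimes R_2(\theta_i)\Bigr\|\le\delta\|R_2\|.$$

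Finally, the convex cone generated by the operators $p\otimes k$, $p\in\Omega$, $k\in L$, is closed. Indeed, fix $q_0\in\operatorname{int}Q$ and normalize $\langle q_0,k\rangle=1$. The generators then form a compact subset of the hyperplane $\{U:\langle q_0,Ue\rangle=1\}$. Letting $\delta\downarrow0$ proves (c). ∎

**COROLLARY 3.1.** *Let $0<r\le1$.*

(i) *Let $|\cdot|$ be any norm on $\mathbb R^m$, and put*

$$P=\{(t,p):|p|\le t\},\qquad Q=\{(t,p):|p|\le rt\}.$$

*The conditions of Theorem 3.1 hold if and only if $r\le1/m$.*

(ii) *Let $P$ be the cone of real positive semidefinite $d\times d$ matrices, $d\ge2$, and put $Q=D_r(P)$, where $D_rp=rp+(1-r)(\operatorname{tr}p)I_d/d$. The conditions of Theorem 3.1 hold if and only if $r\le2/(d+2)$.*

*Proof.* (i) We have $Q^*=\{(t,y):r|y|_*\le t\}$, where $|\cdot|_*$ is the dual norm. Write (3.1) as $\operatorname{Id}=\sum(1,p_i)\otimes(t_i,y_i)$. The traces of the two diagonal blocks give

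$$\sum t_i=1,\qquad m=\sum\langle p_i,y_i\rangle\le1/r.$$

Conversely, by Auerbach's lemma there are biorthogonal bases $(p_j)$, $(y_j)$ with $|p_j|=|y_j|_*=1$. For $r\le1/m$, a representation (3.1) is

$$\operatorname{Id}=\frac1{2m}\sum_{j=1}^m\sum_{\epsilon=\pm1}(1,\epsilon p_j)\otimes(1,\epsilon my_j).$$

(ii) For the trace inner product, $Q^*=D_r^{-1}(P)$. Thus (3.1) means that $D_r=\sum p_i\otimes k_i$ with $p_i,k_i\in P$. Taking the trace of this operator on the symmetric matrices gives

$$1+r\frac{(d-1)(d+2)}2=\sum\langle p_i,k_i\rangle\le\sum\operatorname{tr}p_i\operatorname{tr}k_i=\operatorname{tr}(D_rI_d)=d.$$

Hence $r\le2/(d+2)$. Conversely, for the uniform probability measure on the sphere,

$$D_{2/(d+2)}=d\int_{S^{d-1}}(\nu\nu^{\mathsf T})\otimes(\nu\nu^{\mathsf T})\,d\nu.$$

Carathéodory's theorem turns the integral into a finite sum. Smaller values of $r$ give smaller cones $Q$. ∎

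*Remark 3.1.* Operators of the form (3.1) are called *entanglement breaking*, and computations like those in the corollary are familiar in that setting [1, 6]. The new assertion is that the existence of kernels forces this form.

*Remark 3.2.* Suppose that $Y\subset X=H$ and (c) fails. Let $J$ be a bounded smooth counterexample on $H$. Constant fields have linear kernels, so $\operatorname{Id}_H+tJ$ is a counterexample for every $t>0$. For small $t$, both mappings (1.1) built from it are strongly monotone and Lipschitz, with constants as close to $1$ as desired. The obstruction therefore occurs arbitrarily near the classical case $\eta(v,u)=v-u$.

## 4. SHARP DEPENDENCE ON THE DIMENSION

In this section, we fix $X=\mathbb R^n$ and consider fields of bounded strain. For these, we obtain bounds independent of the cone and of $\dim Y$.

**THEOREM 4.1.** *There is an absolute constant $C_0$ such that the following hold for every $n\ge2$ and every Hilbert space $Y$.*

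(i) *Every field on $\mathbb R^n$ with strain at most $1$ has a $C_0n^{1/4}$-semiconvex kernel.*

(ii) *Let $P$ be a closed convex cone with $P-P=Y$. Every field on $\mathbb R^n$ that is $\lambda$-pinched on $P$, with $0\le\lambda\le C_0^{-1}n^{-1/4}$, has a $P$-convex kernel.*

*Proof.* (i) Let $\Phi$ have strain at most $1$, and write $G=G_\Phi$. Direct expansion gives

$$\begin{aligned}
(\Delta_h^2\Phi(x))k={}&G(x+h,x)+G(x-h,x)+2G(x+k,x)\\
&-G(x+h,x+k)-G(x-h,x+k).
\end{aligned}$$

The right side has norm at most $4\|h\|^2+4\|k\|^2$. Taking $\|k\|=\|h\|$, we obtain

$$\|\Delta_h^2\Phi(x)\|\le8\|h\|.\tag{4.1}$$

Iterating (4.1) with $x=h$ shows that $\Phi$ has polynomial growth. We may therefore define the smooth field $\Phi_\sigma(x)=\mathbb E\,\Phi(x+\sigma g)$, where $g$ is a standard Gaussian vector in $\mathbb R^n$. For unit $\xi$,

$$\|\Phi_\sigma-\Phi\|\le4\sigma\sqrt n,\qquad\|(\partial_\xi\Phi_\sigma)\xi\|\le1,\qquad\|\partial_\xi^2\Phi_\sigma\|\le6/\sigma.\tag{4.2}$$

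The first bound follows from (4.1) and the symmetry of $g$. The second holds because averaging preserves the strain bound. For the third, write $g=\gamma\xi+g'$ with $g'\perp\xi$. Since $\gamma$ is symmetric, independent of $g'$, and satisfies $\mathbb E(\gamma^2-1)=0$,

$$\partial_\xi^2\Phi_\sigma(x)=\frac1{2\sigma^2}\,\mathbb E\bigl[(\gamma^2-1)\,\Delta^2_{\sigma\gamma\xi}\Phi(x+\sigma g')\bigr].$$

Now use (4.1) and $\mathbb E\,|\gamma^2-1|\,|\gamma|\le\sqrt2$.

Put $w=n^{1/4}$. For $j\in\mathbb Z$, let $\Psi_j=\Phi_{2^j/w}$ and $D_j=\Psi_{j+1}-\Psi_j$. Then

$$\|D_j\|\le12w2^j,\qquad\|\partial_\xi^2D_j\|\le9w2^{-j},\qquad\|\partial_\xi D_j\|\le17w.\tag{4.3}$$

The first two estimates follow from (4.2). The third follows from them by Taylor's formula with steps $\pm2^j\xi$.

Fix a smooth $\chi\colon[0,\infty)\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $2^j\le\|d\|\le2^{j+1}$, define

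$$W(x,d)=\Psi_j(x)+\chi(2^{-j}\|d\|)D_j(x).$$

These formulas fit together smoothly on $\{d\ne0\}$. The mapping $W$ is even in $d$, and $\|W(x,d)-\Phi(x)\|\le8w\|d\|$. Hence

$$\zeta_\Phi(v,u)=W\Bigl(\frac{u+v}2,\,v-u\Bigr)(v-u),\qquad\zeta_\Phi(u,u)=0,\tag{4.4}$$

is a continuous kernel of $\Phi$.

Differentiate (4.4) twice with respect to $v$ in a unit direction $\xi$, at a point where $d=v-u$ satisfies $2^j\le\|d\|\le2^{j+1}$. The term containing $\Psi_j$ contributes

$$\tfrac14(\partial_\xi^2\Psi_j)d+(\partial_\xi\Psi_j)\xi,$$

which has norm at most $3w+1$ by (4.2). The other term is the product of $\chi(2^{-j}\|d\|)$, $D_j$, and $d$. For $i=0,1,2$, their $i$th derivatives are respectively

$$O(2^{-ij}),\qquad O(w2^{(1-i)j}),\qquad O(2^{(1-i)j}),$$

with absolute constants, by (4.3). This term therefore contributes $O(w)$. It follows that

$$\|\Delta_h^2\zeta_\Phi(\cdot,u)(v)\|\le C_0n^{1/4}\|h\|^2\tag{4.5}$$

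whenever $[v-h,v+h]$ misses $u$. As $n\ge2$, continuity gives (4.5) in all cases. This proves (i).

(ii) Let $J$ be $\lambda$-pinched, with vector $e$, and put $\Phi(u)h=J(u)h-\langle u,h\rangle e$. For $p\in P$, the scalar field $\Phi^p(u)h=\langle p,\Phi(u)h\rangle$ has strain at most $\lambda\langle p,e\rangle$. Since $P-P=Y$, the uniform boundedness principle shows that $\Phi$ has finite strain.

Formula (4.4) is linear in $\Phi$, and $\langle p,\zeta_\Phi\rangle=\zeta_{\Phi^p}$. Thus

$$\eta(v,u)=\tfrac12(\|v\|^2-\|u\|^2)e+\zeta_\Phi(v,u)$$

is a continuous kernel of $J$. Applying (4.5) to $\Phi^p$, after scaling, gives

$$\Delta_h^2\langle p,\eta(\cdot,u)\rangle\ge(1-C_0n^{1/4}\lambda)\langle p,e\rangle\|h\|^2\ge0.$$

Hence $\eta$ is $P$-convex. ∎

**THEOREM 4.2.** *Let $n\ge2$ and $0<a<\frac{\sqrt2}{\pi}(n-1)^{1/4}$.*

(i) *For $X=Y=\mathbb R^n$, there is a smooth field with strain at most $1$ and no $a$-semiconvex kernel.*

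(ii) *For $X=Y=\mathbb R^n$, there is a smooth field that is $a^{-1}$-pinched on the second-order cone $P=\{(t,y):\|y\|\le t\}$ and has no $P$-convex kernel.*

(iii) *For $X=Y=\ell_2$, there is a Lipschitz field that has no semiconvex kernel, whatever the constant.*

*Proof.* Put $m=n-1$ and $\phi(u)=(\cos u_1,\dots,\cos u_m)$. Define

$$\Phi(u)h=2h_n\phi(u)\in\mathbb R^m,\qquad J(u)h=\bigl(a\langle u,h\rangle,\Phi(u)h\bigr)\in\mathbb R\times\mathbb R^m.$$

We have $\|G_\Phi(u+h,u)\|\le2|h_n|\,\|(h_1,\dots,h_m)\|\le\|h\|^2$. Thus $\Phi$ has strain at most $1$, and $J$ is $a^{-1}$-pinched on $P$ with $e=(a,0)$.

Suppose that $(\eta_0,\zeta)$ is a $P$-convex kernel of $J$, and put $r(v,u)=\eta_0(v,u)-a\langle u,v-u\rangle$. Since $P^*=P$, (2.3) and skew-symmetry give

$$\|\zeta(v,u)-\Phi(u)(v-u)\|\le r(v,u),\qquad r(v,u)+r(u,v)=a\|v-u\|^2.\tag{4.6}$$

Convexity gives

$$\|\Delta_h^2\zeta(\cdot,u)\|\le\Delta_h^2r(\cdot,u).\tag{4.7}$$

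By (4.6), $r(u+d,u)$ and $\zeta(u+d,u)$ are bounded in $u$ for fixed $d$. Take an invariant mean on $\Gamma=(\pi\mathbb Z)^m\times\mathbb R$. For $d\in\Gamma$ and $j\le m$, set

$$R(d)=\mathfrak m_u[r(u+d,u)],\qquad Z_j(d)=\mathfrak m_u[\cos u_j\;\zeta_j(u+d,u)].$$

The function $\cos u_j$ is a character of $\Gamma$ with values $\pm1$. Translation by $d$ therefore yields

$$R(d)+R(-d)=a\|d\|^2,\qquad Z_j(-d)=-\cos d_j\;Z_j(d).\tag{4.8}$$

Let $e_1,\dots,e_n$ be the standard basis. Take $d=\tau e_n$ with $\tau>0$, and $h=\pi e_j$. By (4.7) and (4.8),

$$4Z_j(d)=\Delta_h^2Z_j(-d)-\Delta_h^2Z_j(d)\le\Delta_h^2R(-d)+\Delta_h^2R(d)=2a\pi^2.$$

On the other hand, $\|\phi\|=\sqrt m$ on $\Gamma$, so (4.6) implies

$$\sum_{j=1}^mZ_j(d)=\mathfrak m_u\langle\phi(u),\zeta(u+d,u)\rangle\ge2\tau m-a\tau^2\sqrt m.$$

Hence $a\pi^2/2\ge2\tau-a\tau^2/\sqrt m$. The choice $\tau=\sqrt m/a$ gives $a^2\ge2\sqrt m/\pi^2$, contrary to the hypothesis. This proves (ii).

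If $\zeta$ were an $a$-semiconvex kernel of $\Phi$, then $\bigl(\frac a2(\|v\|^2-\|u\|^2),\zeta\bigr)$ would be a $P$-convex kernel of $J$. Regarding $\mathbb R^m$ as a subspace of $\mathbb R^n$ changes nothing, since a kernel can be projected orthogonally. This proves (i).

For (iii), identify $X$ with $\ell_2\times\mathbb R$ and take the Lipschitz field

$$\Phi_\infty(x,s)(h,\tau)=2\tau(\cos x_j-1)_{j\ge1}.$$

Suppose that it has an $a'$-semiconvex kernel. Restrict this kernel to $\mathbb R^m\times\mathbb R$, project its values onto $\mathbb R^m$, and add a linear kernel. The result is an $a'$-semiconvex kernel of $\Phi$. Thus $a'\ge\frac{\sqrt2}\pi m^{1/4}$ for every $m$, which is impossible. ∎

*Remark 4.1.* For large $n$, the field in Theorem 4.2(ii) can be chosen so that every $J(\cdot)^*p$, $0\ne p\in P$, is strongly monotone, with upper and lower monotonicity constants in ratio $1+O(n^{-1/4})$. Each of these operators has a skew saddle function by Lemma 2.1, but the functions cannot be chosen linearly in $p$.

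*Remark 4.2.* The proof of Theorem 3.1 does not bound the dimension of the domain of a counterexample. For arbitrary $P$-monotone fields on a fixed $\mathbb R^n$, condition (3.1) remains sufficient, but we do not claim that it is necessary.
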